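# GENERIC UNIQUENESS IN THE INVERSE EIGENVALUE PROBLEM FOR $k$-LOCAL HAMILTONIANS ON MANY SITES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the overdetermined inverse eigenvalue problem for Hermitian matrices on $(\mathbf C^q)^{\otimes n}$ that are sums of terms acting on at most $k$ factors. For every $k\ge2$ and $q\ge2$, and all sufficiently large $n$, we prove that a generic matrix of this kind is determined by its eigenvalues among all such matrices, up to unitary changes of basis in the factors, permutations of the factors, and transposition. This establishes, for large $n$, a conjecture of Cotler, Penington and Ranard. The proof shows that the Jacobian of the problem loses rank only in codimension at least two, and then continues uniqueness from an open set near a matrix with multiple eigenvalues.

## §1. INTRODUCTION

Fix integers $q\ge2$ and $k\ge2$, and call the $n$ factors of $(\mathbf C^q)^{\otimes n}$ *sites*. Let $\{A_j\}$ be a basis of the real space $\mathcal V$ spanned by the Hermitian matrices that act on at most $k$ sites. The members of the family

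$$A(c)=\sum_j c_jA_j \tag{1.1}$$

are the *$k$-local Hamiltonians*. They have $q^n$ eigenvalues and only $O(n^k)$ parameters.

PROBLEM 1. *Given the eigenvalues of $H\in\mathcal V$, with multiplicities, find every member of $\mathcal V$ that has these eigenvalues.*

Let $G$ be the compact group of maps of $\mathcal V$ generated by conjugation with unitary matrices $U_1\otimes\dots\otimes U_n$, permutations of the sites, and transposition. Matrices in the same orbit are called *equivalent*, and have the same eigenvalues. We say that $H$ is *determined* if every solution of Problem 1 is equivalent to $H$.

THEOREM 1.1. *For each $k\ge2$ and $q\ge2$ there is an $n_0$ such that, for $n\ge n_0$, every $H\in\mathcal V$ outside a proper algebraic subset is determined.*

The competing solution is arbitrary in $\mathcal V$; it need not be generic or close to $H$. Our $n_0$ is very large, and we do not estimate it. The theorem makes no assertion about subfamilies, such as nearest neighbor chains, which may lie in the exceptional set.

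The argument is divided as follows. In §2 we give a criterion for generic uniqueness in any linear family. It has two hypotheses, one on the Jacobian and one requiring an open set of determined matrices. The first is verified in §3. In §4 we solve the problem near a matrix with highly multiple eigenvalues, and in §5 we use this to verify the second.

### §1.1 Applications and Earlier Work.

Friedland, Nocedal and Overton (1985) analyze quadratically convergent methods for inverse eigenvalue problems in affine families. Their uniqueness theorem is local. They note that in nuclear and molecular spectroscopy a Hamiltonian is often fitted to more eigenvalues than it has parameters. There the parameters are the physical unknowns, and one needs to know that an exact fit is the true interaction. Uniqueness cannot be expected with as many parameters as eigenvalues: the additive problem of order $n$ generically has $n!$ complex solutions (Friedland (1977)). Counting equations does not settle the overdetermined case either, as transposition shows.

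Theorem 1.1 answers this question for the family (1.1). Moreover, by §3 the Jacobian of the eigenvalues generically has full rank transverse to the orbits. For generic exact data the Gauss–Newton method, restricted to a transversal, therefore converges locally and quadratically, and every fit with zero residual is the right one.

Cotler, Penington and Ranard (2019) conjectured that generic local Hamiltonians are determined in this sense. As they explain, this means that the energy levels single out the decomposition of the state space into locally interacting parts. They reduced the question to the existence of a suitable example, and found examples numerically for small translation invariant chains. We know of no published unconditional proof for any $k\ge2$ and $q\ge2$ with $n$ unbounded. The recovery of $H$ from an eigenvector, studied by Qi and Ranard (2019), is a different problem, and is linear.

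Three ideas are borrowed. Continuation outside a set of codimension two is modeled on the work of Gortler, Healy and Thurston (2010) on rigid frameworks. The averaging in Lemma 3.3 is a form of the symmetrization of Minsky and Papert (1969). For $q=2$, Lemma 4.1 was conjectured by Wyderka and Gühne (2020), and the tree argument is due to Anschuetz, Chen, Kiani and King (2024).

### §1.2 Notation and Definitions.

Throughout, $n$ is large in terms of $k$ and $q$. We use $\|H\|^2=q^{-n}\operatorname{tr}H^*H$, and put $g=\dim G=n(q^2-1)$.

The standard basis is indexed by *configurations* $s\in\Omega=\{0,\dots,q-1\}^n$, and $s_i$ is the *level* of site $i$. A function on $\Omega$ has *degree* at most $d$ if it is a sum of functions of at most $d$ sites each. These functions form a space $\mathcal P_d$, which is zero for $d<0$. After a base level is chosen at each site, the products of indicators of other levels at distinct sites form a basis of *monomials*. A nonzero member of $\mathcal P_d$ is nonzero on at least a fraction $q^{-d}$ of $\Omega$.

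Write $\mathcal V=\mathcal C\oplus\mathcal O$ for the splitting into diagonal and off-diagonal matrices. We identify $\mathcal C$ with $\mathcal P_k$.

A *move* $\alpha$ is a set of changes of level at distinct sites. These sites form its *support* $F_\alpha$, and its *size* is $|F_\alpha|$, with $1\le|F_\alpha|\le k$. The indicator of the configurations having the initial levels of $\alpha$ is $1_\alpha$. The move takes such an $s$ to $\alpha s$, and $\bar\alpha$ is the reverse move. A matrix $X\in\mathcal O$ is given by its entries $x_\alpha(s)=X_{\alpha s,s}$. These are functions of degree at most $k-|F_\alpha|$ in the sites outside $F_\alpha$, and are arbitrary except that $x_{\bar\alpha}=\overline{x_\alpha}$. For $D\in\mathcal C$ put

$$L_\alpha(s)=D(s)-D(\alpha s).$$

This has degree at most $k-1$ in the same sites.

A *triangle* consists of three configurations, any two of which are related by a move. Its *support* is the set of sites where they do not all agree. We identify triangles that differ only outside the support.

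The *fields* of $H$ are the $n$ traceless $q\times q$ matrices in its one-site component. They are *simple* if each has distinct eigenvalues. Let $S\subset\mathcal V$ be the subspace on which all fields are diagonal. Every $H$ is equivalent to a member of $S$. The *torus* is the group of conjugations by diagonal $U_1\otimes\dots\otimes U_n$.

## §2. A CRITERION FOR UNIQUENESS

Let $\pi(H)=(\operatorname{tr}H,\operatorname{tr}H^2,\dots)$, with as many entries as the order of $H$. This proper polynomial map encodes the spectrum. We use standard facts on semialgebraic sets from Bochnak, Coste and Roy (1998).

THEOREM 2.1. *Let $\mathcal V$ be any real linear space of Hermitian matrices, and $G$ a compact group of linear maps of $\mathcal V$ that preserve eigenvalues. Let $r_0$ be the largest rank of $d\pi$, and $\mathcal Z$ the set where the rank is smaller. Suppose that*

(i) $\dim\mathcal Z\le\dim\mathcal V-2$ *and* $\dim\pi(\mathcal Z)\le r_0-2$;

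(ii) *all matrices in some nonempty open set are determined.*

*Then all matrices outside a proper algebraic subset are determined.*

PROOF: By (i), the closed set $\pi^{-1}\pi(\mathcal Z)$ has codimension at least two, so its complement $\mathcal V'$ is connected and dense. Near each $H\in\mathcal V'$, the map $\pi$ is a submersion onto a germ $M_H$ of an analytic manifold of dimension $r_0$. Put

$$\mathcal R=\{(H,H')\in\mathcal V'\times\mathcal V':\ \pi(H)=\pi(H'),\ M_H=M_{H'}\}.$$

The identity theorem shows that $\mathcal R$ is closed in $\mathcal V'\times\mathcal V'$. Locally it is the fiber product of two submersions. Hence it is an analytic manifold, and its first projection is open and proper. Every component of $\mathcal R$ thus projects onto $\mathcal V'$.

Invariant polynomials separate the orbits of $G$. On a component of $\mathcal R$, therefore, either all pairs are equivalent or the inequivalent pairs are dense. The second alternative contradicts (ii). So all pairs in $\mathcal R$ are equivalent.

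The undetermined matrices form a semialgebraic set. If it had interior, semialgebraic selection would give an analytic map $\varphi$ on an open subset of $\mathcal V'$, with $\pi\circ\varphi=\pi$ and $\varphi(H)$ inequivalent to $H$. Then $M_H\subset M_{\varphi(H)}$, and these germs have equal dimension. Hence $(H,\varphi(H))\in\mathcal R$, a contradiction. ∎

Return to the family (1.1). A matrix with infinite stabilizer is equivalent to one that commutes with a nonzero sum $\xi$ of traceless diagonal one-site matrices. There are only finitely many such commutants.

Suppose that $\xi$ separates lev-els $a,b$ at site 1. At another site take the $q^2-q$ off-diagonal matrix units and a basis of the traceless diagonal matrices. For each such matrix $e$, at least one of $E_{ab}\otimes e$ and $E_{ba}\otimes e$ has nonzero weight under $\xi$, and both do when $e$ is diagonal. Each commutant thus has codimension at least $q^2(n-1)\ge g+2$.

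It follows that generic orbits have dimension $g$, so that $r_0\le\dim\mathcal V-g$. Also, the matrices with infinite stabilizer have an image under $\pi$ of dimension at most $\dim\mathcal V-g-2$. All other orbits have dimension $g$. Hypothesis (i) will therefore follow if $d\pi$ has rank $\dim\mathcal V-g$ outside a set of codimension two. This is Theorem 3.1. Hypothesis (ii) is Theorem 5.1.

## §3. THE RANK OF THE JACOBIAN

In this section all spaces are complexified. In particular, $x_\alpha$ and $x_{\bar\alpha}$ are independent.

### §3.1 Perturbation of a Diagonal Matrix.

Let $D\in\mathcal C$. Let $\Sigma$ be a set of configurations $s$ for which $D(s)$ is a simple eigenvalue, omitting less than a fraction $q^{-2k}$ of $\Omega$. For $s\in\Sigma$ and $X\in\mathcal O$, the perturbation series (Kato (1966)) is

$$\lambda_s(D+\epsilon X)=D(s)+\epsilon^2Q_D(X)(s)+\epsilon^3T_D(X)(s)+O(\epsilon^4),\tag{3.1}$$

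$$Q_D(X)=\sum_\alpha\frac{1_\alpha x_\alpha x_{\bar\alpha}}{L_\alpha},\qquad T_D(X)=\sum_{\{\alpha,\beta\}}\frac{1_\alpha1_\beta\,p_{\alpha\beta}}{L_\alpha L_\beta}.$$

The last sum is over pairs for which $s,\alpha s,\beta s$ is a triangle. Its numerator $p_{\alpha\beta}$ is the sum of the products of the entries of $X$ in the two directions round the triangle.

Let $W_D$ be the space of functions on $\Sigma$ of the form

$$p+\sum_\alpha1_\alpha p_\alpha/L_\alpha,\qquad p\in\mathcal P_{2k},\quad p_\alpha\in\mathcal P_{2k-2},\tag{3.2}$$

where $p_\alpha$ does not involve $F_\alpha$. We call $D$ *separating* on $\Sigma$ if (3.2) can vanish only when

$$p_\alpha=L_\alpha r_\alpha,\qquad \deg r_\alpha\le\deg p_\alpha-k+1\quad\text{for all }\alpha.\tag{3.3}$$

For given bounds on the degrees of the $p_\alpha$, the relations (3.3) form a space whose dimension does not depend on $D$. Separation thus says that finitely many matrices, rational in $D$, have the largest rank that these relations allow. It is a Zariski open condition, and $\dim W_D$ is constant where it holds.

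LEMMA 3.1. *Let $D$ be separating on $\Sigma$. There is a map $\Phi_\epsilon(D',X')$, holomorphic for $\epsilon$ small, $D'$ near $D$ and $X'$ in a given bounded set, with the following properties. For $\epsilon\ne0$ it is a holomorphic function of the eigenvalues $\lambda_s(D'+\epsilon X')$, $s\in\Sigma$. For $\epsilon=0$,*

$$\Phi_0(D',X')=\big(D',\ Q_{D'}(X')\bmod\mathcal C,\ T_{D'}(X')\bmod W_{D'}\big).$$

PROOF: Let $\Pi$ project $\mathbf C^\Sigma$ onto $\mathcal C$. Let $R_{D'}$ be a holomorphic family of linear maps with kernel $W_{D'}$. Put

$$\Phi_\epsilon=\big(\Pi\lambda,\ \epsilon^{-2}(\lambda-\Pi\lambda),\ \epsilon^{-3}R_{\Pi\lambda}\lambda\big).$$

Since $\Pi\lambda=D'+O(\epsilon^2)$, we have $R_{\Pi\lambda}Q_{D'}(X')=O(\epsilon^2)$. Now apply (3.1). ∎

The kernel of $d\Phi_0$ at $(D,X)$ consists of the directions $\dot X\in\mathcal O$ with

$$dQ_D(X)\dot X\in\mathcal C,\qquad dT_D(X)\dot X\in W_D.\tag{3.4}$$

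The *gauge directions* are $[\xi,D]+[\xi',X]$, where $\xi$ and $\xi'$ are sums of off-diagonal and of diagonal one-site matrices, respectively. They form a space of dimension at most $g$. The first summand adds arbitrary constant multiples of $L_\gamma$ to the entries $x_\gamma$ of size one.

Gauge directions satisfy (3.4). Indeed, $Q$ and $T$ are invariant under diagonal conjugation. Also, $\lambda$ has zero derivative at $D+\epsilon X$ in the direction $[\xi,D+\epsilon X]$. Write $[\xi,X]=D_1+X_1\in\mathcal C\oplus\mathcal O$. The terms of orders $\epsilon$ and $\epsilon^2$ give $dQ[\xi,D]=-D_1$ and $dT[\xi,D]=-dQ\,X_1$.

### §3.2 A Sparse Family.

We construct diagonal matrices for which the denominators in (3.1) behave like independent variables.

Number the sites modulo $n$. For each level $a$ and each *index* $b\le b_0$, take a *bundle* of $m$ *types*. The constants $m$ and $b_0$ are chosen below. Give each type $k-1$ offsets, all the offsets being distinct powers of 10, and let $n$ exceed 100 times the largest. For each site $i$ and type $\tau$ there is an *edge*. It consists of the *head* $i$ and the *tail* obtained by adding to $i$ the offsets of $\tau$. Let $\Gamma(l)$ be the union of the edges through $l$.

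Decimal expansions with digits between $-4$ and $4$ are unique. Hence two edges share at most one site. Furthermore,

$$\text{if }l\ne i,\text{ at most two edges with head }i\text{ have a tail meeting }\Gamma(l).\tag{3.5}$$

For if one such tail meets $\Gamma(l)$, the expansion of $i-l$ involves at most two types. Adding an offset of any other type gives a number that involves at least two types, and so is not a difference within an edge.

Put $\chi(0)=1$ and $\chi(a)=-1$ for $a\ne0$. Let $y_{i\tau}$ be the product of $\chi(s_j)$ over the tail, and let $z_{iab}$ be the sum of $y_{i\tau}$ over the bundle $(a,b)$. The family $\mathcal D\subset\mathcal C$, with parameters $h_i(a)$ and $w_b$, is

$$D(s)=\sum_ih_i(s_i)+\sum_bw_b\sum_iz_{is_ib}(s).$$

Call $D$ *good* if it lies on at most one of the hyperplanes $w_b=0$ and $D(s)=D(t)$, $s\ne t$. The other parameters form a set of codimension two. For good $D$, let $\Sigma$ consist of all $s$ for which $D(s)$ is simple.

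LEMMA 3.2. *For good $D$, the fraction of $\Omega$ outside $\Sigma$ tends to zero as $b_0\to\infty$, uniformly in $D$ and $n$.*

PROOF: All pairs with $D(s)=D(t)$ define the same hyperplane. Its $h$-coefficients fix the set $F$ where $s$ and $t$ differ, and the two patterns of levels on $F$. The fraction is therefore at most $2q^{-|F|}$.

Suppose that $|F|\le\sqrt{b_0}$. Fix one of the two patterns and a site $i\in F$. By (3.5), for all but $2|F|$ indices $b$, the tails at $i$ avoid $\Gamma(l)$ for every other $l\in F$. For each such $b$ select a tail site of the bundle $(s_i,b)$ at $i$, and fix all unselected sites. The coefficient of $w_b$ in $D(s)-D(t)$ is then a nonconstant function of its own selected site alone. Its value is prescribed, so the fraction is at most $2(1-1/q)^{b_0-2\sqrt{b_0}}$. ∎

By a *term* we mean $p$, $1_\alpha p_\alpha/L_\alpha$, or $1_\alpha1_\beta p_{\alpha\beta}/(L_\alpha L_\beta)$ with $\alpha\ne\beta$, the numerators having degree at most $3k$. The supports of these terms are $\emptyset$, $F_\alpha$ and $F_\alpha\cup F_\beta$. We write $p\in(L,L')$ if $p=Lr+L'r'$ with $r,r'$ of degree at most $\deg p-k+1$. The notation $p\in(L)$ is similar.

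LEMMA 3.3. *There are $m$ and $b_0$, depending only on $k$ and $q$, for which the following holds. Let $D$ be good, and let a sum of terms vanish on $\Sigma$. Let $U$ be a set of sites that is not strictly contained in the support of any nonzero term. Fix the levels on $U$ and on a set $K'$ of at most $2k+12$ further sites. For moves with these initial levels:*

(a) *If $F_\alpha=U$ and there are no terms with two denominators, then $p_\alpha\in(L_\alpha)$.*

(b) *If $F_\alpha\cup F_\beta=U$, $F_\alpha\cap F_\beta\ne\emptyset$, and neither move contains the other, then $p_{\alpha\beta}\in(L_\alpha,L_\beta)$.*

(c) *If $U$ is the disjoint union of $F_\alpha$ and $F_\beta$, $|U|\le k$, and $L_{\alpha\cup\beta}=L_\alpha+L_\beta$, then $p_{\alpha\beta}+p_{\alpha,\alpha\cup\beta}\in(L_\alpha,L_\beta)$.*

*If $k=2$ and the two numerators in* (c) *are constant, their sum is zero without the hypothesis on $L_{\alpha\cup\beta}$.*

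PROOF: Call $b$ *clean* if $w_b\ne0$ and, for each $i\in U$, the tails of index $b$ at $i$ avoid $\Gamma(l)$ for all other $l\in U\cup K'$. By (3.5), boundedly many indices are not clean. For clean $b$, let $\Theta_b$ be the union of these tails. The sets $\Theta_b$ are disjoint.

Fix a clean $b$, and write $z_{ia}=z_{iab}$. If $F_\mu\subset U$, then

$$L_\mu=w_b\sum_{i\in F_\mu}\big(z_{i,s_i}-z_{i,(\mu s)_i}\big)+L'_\mu,\tag{3.6}$$

where $L'_\mu$ does not involve $\Theta_b$.

Part I (averaging): Give level 0 probability $\frac12$ and the other levels equal probabilities, independently at each site. Let $E_b$ denote expectation conditional on the $z_{ia}$, $i\in U$, and on the *background*, meaning the levels outside $\Theta_b$.

A function that omits a site of a tail is uncorrelated with the sign $y_{i\tau}$ of that tail. A product of $j$ signs from one bundle has a conditional expectation that is a polynomial of degree $j$ in their sum. Consequently, if $p\in\mathcal P_d$, then $E_bp$ is a polynomial in $z$ and the background of degree at most $d$, each $z_{ia}$ being counted with degree $k-1$.

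Consider a background for which all choices of levels on $\Theta_b$ give configurations in $\Sigma$. Since $|\Theta_b|$ does not depend on $b_0$, Lemma 3.2 lets us choose $b_0$, after $m$, so that the other backgrounds form a fraction less than $q^{-3k}$.

By (3.5), a term whose support omits some $i\in U$ is a sum of functions each involving at most $7k$ tails at $i$. Its average is a polynomial of degree less than $d=7k+1$ in $z_{i,s_i}$. The remaining terms have support $U$. Their average is a rational function $R(z)$, with the denominators (3.6) and averaged numerators.

Take $d$th differences in each variable $z_{i,s_i}$, $i\in U$. This turns $R$ into a rational function whose degree is bounded independently of $m$, and which vanishes on a grid of side $m+1-d$. For large $m$ it vanishes identically. A rational function killed by a $d$th difference is a polynomial of degree less than $d$ in that variable. We may thus replace differences by derivatives, one variable at a time:

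$$\prod_{i\in U}\big(\partial/\partial z_{i,s_i}\big)^dR=0.\tag{3.7}$$

Part II (poles): In case (a), the linear parts of the forms (3.6) are pairwise nonproportional. The leading pole of (3.7) shows that $E_bp_\alpha$ vanishes on $L_\alpha=0$.

In case (b), no third form lies in the span of $u=L_\alpha$ and $v=L_\beta$. Expand in homogeneous functions of $(u,v)$ at a generic point of $u=v=0$. The lowest part of $R$ is $E_bp_{\alpha\beta}/(uv)$, with the numerator restricted to $u=v=0$. On lowest parts, each derivative in (3.7) acts as $w_b$ times $\partial_u$, $\partial_v$ or $\partial_u+\partial_v$. No nonzero polynomial in $\partial_u,\partial_v$ kills $1/(uv)$. Hence $E_bp_{\alpha\beta}$ vanishes on $u=v=0$.

In case (c) the only further form in the span is $u+v$. The lowest part is

$$\frac{E_b(p_{\alpha\beta}+p_{\alpha,\alpha\cup\beta})}{u(u+v)}+\frac{E_b(p_{\alpha\beta}+p_{\beta,\alpha\cup\beta})}{v(u+v)}.$$

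After differentiation, only the first fraction has a pole along $u=0$. Its numerator therefore vanishes on $u=v=0$.

For the last assertion, $L_{\alpha\cup\beta}-L_\alpha-L_\beta$ is constant when $k=2$. If it is nonzero, the argument for (b) applies to each pair separately.

Part III (removing the average): Let $p$ be the numerator in question. Let $\mathcal I$ be the space $(L_\alpha)$ or $(L_\alpha,L_\beta)$, with the degree bound appropriate to $p$. Divide $E_bp$ by the forms (3.6), eliminating one or two of the variables $z$. The coefficients of the remainder have degree at most $3k$, and vanish for all but a fraction less than $q^{-3k}$ of the backgrounds. They are therefore zero, and $E_bp\in\mathcal I$.

Let $p'$ be the component of $p$ orthogonal to $\mathcal I$. Since $E_b\mathcal I\subset\mathcal I$, we have $E_bp'\in\mathcal I$. As $E_b$ is an orthogonal projection, $E_bp'=0$. Expand $p'$ in products of mean zero one-site functions. Every product that occurs must meet $\Theta_b$, for each clean $b$. If there are more than $3k$ clean indices, this forces $p'=0$. ∎

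COROLLARY 3.1. *Every good $D$ is separating on $\Sigma$.*

PROOF: Apply (a) to the largest supports. The corresponding terms become polynomials of degree at most $2k$, and we repeat the argument. ∎

### §3.3 The Linearized Problem.

Call moves of size $k$ or $k-1$ *large*, and the others *small*. Fix a set $K$ of $2k+12$ sites. Let $\mathcal X\subset\mathcal O\cap S$ be the linear family in which $x_\alpha$ is zero for small moves, is an arbitrary constant for size $k$, and is

$$x_\alpha=\sum_{j\in K\setminus F_\alpha}b_{\alpha j}\,\big(1[s_j=1]-1/q\big)$$

for size $k-1$.

A triangle is *large* if its three sides are large. It is *marked* if, in addition, its support has at least $k$ sites and some side has size $k-1$. We impose two conditions on $X\in\mathcal X$.

(X1) For size $k$, the entries $x_\alpha$ and $x_{\bar\alpha}$ are not both zero. For size $k-1$, their linear parts remain independent when any six sites are deleted.

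(X2) Let a marked triangle have $j$ sides of size $k-1$. Form the $2^j$ products obtained by choosing $x_\alpha$ or $x_{\bar\alpha}$ for each of these sides. Their parts of degree $j$ in the sites outside the support are independent. The product of the entries on the other sides is nonzero in at least one direction round the triangle.

Each individual requirement is implied by the nonvanishing of either of two nonzero polynomials in disjoint sets of variables. For the independence in (X2), use two disjoint groups of six sites of $K$. Thus the conditions fail only in codimension at least two.

For a move $\alpha$ of size $k-1$ we also need two properties of $L=L_\alpha$. If $k=2$, then $L$ involves at least seven sites outside $K$. If $k=3$, the coefficients of its monomials that pair two suitable disjoint sets of sites form a matrix of rank at least five. Clean tails show that these properties hold for good $D$. Hence they also hold for generic $D\in\mathcal C$.

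LEMMA 3.4. *Let $\alpha$ have size $k-1$, let $L$ be as just described, and let $x=x_\alpha$, $x'=x_{\bar\alpha}$ satisfy* (X1). *Let $u,v\in\mathcal P_1$ and $r\in\mathcal P_{3-k}$. Write $\equiv$ for equality modulo a constant multiple of $L$ if $k=2$, and for equality otherwise.*

(a) *If $xv+x'u=Lr$, then $u\equiv\theta x$ and $v\equiv-\theta x'$ for a constant $\theta$.*

(b) *If $x'=\bar x$, $L$ is real, and $|u|^2-|x|^2=Lr$, then $u\equiv e^{i\theta}x$ or $u\equiv e^{i\theta}\bar x$ for a real $\theta$.*

PROOF: If $k\ge3$ then $r=0$. For $k=3$ this is because the coefficient matrix of a sum of two products has rank at most four. Let $\ell$ be the linear part of $L$ if $k=2$, and zero otherwise.

Replace each function in the identity by its linear part, regarded as a linear form. The difference of the two sides becomes a quadratic form $M$ of rank at most six, with no terms joining different sites. So $M$ involves at most six sites.

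In (a), $M$ vanishes on the common kernel of $\ell$ and the linear parts of $x,x'$. This kernel projects onto the coordinates of those sites, so $M=0$. In (b), restrict to $\ker\ell$. There $|x|^2+M$ has rank $2+\operatorname{rank}M$, while $|u|^2$ has rank at most two. Again $M=0$.

The identity of quadratic forms on $\ker\ell$ now gives the assertions for the linear parts. We may therefore assume that $u,v$ are constant in (a), and that $u-x$ is constant in (b). When $k=2$, it follows that $Lr$ has degree at most one, so $r$ is constant. Independence of the linear parts shows that all these constants are zero. ∎

LEMMA 3.5. *Let $\theta$ be a function on large moves, with values in $\mathbf C$ or $\mathbf R/2\pi\mathbf Z$. Suppose that $\theta(\bar\alpha)=-\theta(\alpha)$, and that $\theta$ sums to zero round every marked triangle. Then there are functions $\phi_i$ such that $\theta(\alpha)=\sum_i\big(\phi_i((\alpha s)_i)-\phi_i(s_i)\big)$.*

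PROOF: Let $k'$ and $2h$ be the odd and even members of $\{k-1,k\}$. For disjoint moves $A,B,C$ of sizes $k'-h,h,h$, with $A$ empty if $k=2$, we have

$$\theta(A\cup C)-\theta(A\cup B)=\theta(\bar B\cup C).\tag{3.8}$$

Let $e,e'$ have size one, and let $R$ be a move of size $k'-1$ disjoint from both. Split $R=A\cup C_0$, and take $B$ on new sites. By (3.8), the difference $\theta(R\cup e)-\theta(R\cup e')$ does not depend on $A$. Any element of $R$ can be placed in $A$, so the difference does not depend on $R$. Both groups are divisible, and hence $\theta(\alpha)=\sum_{e\in\alpha}\phi(e)$ for size $k'$, with a suitable $\phi$.

Antisymmetry shows that $\phi(e)+\phi(\bar e)$ is a constant $\kappa$ with $k'\kappa=0$. Subtracting $\frac{k'+1}2\kappa$ from $\phi$ preserves the formula and makes $\kappa=0$. By (3.8) the formula then holds for size $2h$.

If $q\ge3$, take a triangle in which one site runs through three levels, and each other site of the support distinguishes just one vertex. Let the numbers of sites distinguishing the three vertices be $j+1,j,j$ if $k=2j+2$, and $j,j,j-1$ if $k=2j+1$. This triangle is marked. It shows that $\phi$ sums to zero round any three levels of a site, which gives the $\phi_i$. ∎

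LEMMA 3.6. *There is an algebraic subset of $\mathcal X$ of codimension at least two such that, for $X$ outside it and $D$ good, every solution of* (3.4) *is a gauge direction.*

PROOF: Apply Corollary 3.1 and Lemma 3.4(a) to the first equation of (3.4). After subtracting a gauge direction if $k=2$, we obtain

$$\dot x_\alpha=\theta(\alpha)x_\alpha,\qquad\theta(\bar\alpha)=-\theta(\alpha)$$

for all large moves.

The second equation is a vanishing sum of terms, and those from $W_D$ have supports of at most $k$ sites. We show by downward induction on $\nu\ge\max(k,3)$ that the numerator $\dot p$ vanishes for every triangle with $\nu$ sites in its support. At each stage Lemma 3.3 applies to all sets $U$ of $\nu$ sites.

Part I (large triangles): These satisfy the hypothesis of (b). Indeed, otherwise one side would be the disjoint union of the other two, which forces $k=\nu=2$. Once the levels on $K$ are fixed, $\dot p$ is constant. It is therefore zero.

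Part II (small moves): A triangle with a side $\gamma$ has at most $k+|F_\gamma|/2$ sites in its support. So it suffices to prove that $\dot x_\gamma=0$, modulo gauge directions, for each small $\gamma$ with $k+\lfloor|F_\gamma|/2\rfloor=\nu$. Fix the levels on $K\setminus F_\gamma$.

Suppose first that $|F_\gamma|\ge2$. Split $\gamma$ into $\gamma_1$ and $\gamma_2$, of sizes $\lfloor|F_\gamma|/2\rfloor$ and $\lceil|F_\gamma|/2\rceil$. Choose disjoint moves $A_1,\dots,A_{k+4}$ of size $k-|F_{\gamma_2}|$, avoiding $K\cup F_\gamma$. The pair $A_j\cup\bar\gamma_1$, $A_j\cup\gamma_2$ spans a triangle with third side $\gamma$. As $\deg\dot x_\gamma<k-1$, case (b) gives

$$a_j\dot x_\gamma+a'_j\dot x_{\bar\gamma}=0\tag{3.9}$$

when the sites of $A_j$ are at their final levels.

The vectors $(a_j,a_j')$ are dominant polynomial maps of disjoint sets of parameters of $X$. Outside codimension two, therefore, there are no two disjoint dependent pairs among them. We impose this condition for all the finitely many choices made here and below. After two indices are discarded, the vectors are pairwise independent.

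Use the prescribed levels on the $A_j$ as base levels, and level 0 elsewhere. Equation (3.9) then holds for the coefficients of every monomial that avoids $A_j$. A monomial of degree less than $k$ avoids at least two of the retained $A_j$. Hence $\dot x_\gamma=\dot x_{\bar\gamma}=0$.

Now let $F_\gamma=\{i\}$. Choose the $A_j$ of size $k-1$, avoiding $K\cup\Gamma(i)$. Apply (c) to $\gamma,A_j$. With the sites of $A_j$ at their initial levels, we get

$$a_j\dot x_\gamma+a'_j\dot x_{\bar\gamma}=\kappa_jL_\gamma+\kappa'_jL_{A_j}.\tag{3.10}$$

Here $\kappa_j,\kappa_j'$ are constants, and the vectors $(a_j,a'_j)$ have the same properties as before.

By (3.5), for large $b_0$ each of $L_\gamma,L_{A_1},L_{A_2},\dots$ contains a monomial $M_0,M_1,M_2,\dots$ of degree $k-1$ that occurs in none of the others and avoids all the fixed sites. Subtract a gauge direction so that $M_0$ occurs in neither $\dot x_\gamma$ nor $\dot x_{\bar\gamma}$. This subtraction does not depend on the levels on $K$. The equations with indices other than $j$ show that $M_j$ does not occur in them either. Comparing the coefficients of $M_j$ and $M_0$ in (3.10) gives $\kappa_j'=\kappa_j=0$. We are back at (3.9), and the induction is complete.

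Part III (phases): For a large triangle, $\dot p$ is the sum of $\theta$ round the triangle times the difference of the two directed products. For a marked triangle this difference is nonzero, by (X2). If $k\ge3$, we conclude that $\theta$ sums to zero round all marked triangles.

If $k=2$, the marked triangles have supports of two sites, to which Lemma 3.3 now applies. Those with two sides of size two fall under (b). For the others, the last assertion of the lemma gives $\dot p_{\alpha\beta}+\dot p_{\alpha,\alpha\cup\beta}=0$. The quadratic part of the first summand is a combination of those of $x_\alpha x_{\bar\beta}$ and $x_{\bar\alpha}x_\beta$. For the second summand the products are $x_\alpha x_\beta$ and $x_{\bar\alpha}x_{\bar\beta}$. By (X2), both sums of $\theta$ vanish.

Lemma 3.5 now shows that $\dot X=[\xi',X]$ with $\xi'$ diagonal. ∎

THEOREM 3.1. *The set where $\operatorname{rank}d\pi<\dim\mathcal V-g$ has codimension at least two, over both $\mathbf C$ and $\mathbf R$.*

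PROOF: Let $(D,X)$ be as in Lemma 3.6. Then $d\Phi_0$ has rank at least $\dim\mathcal V-g$. Simple eigenvalues are locally holomorphic functions of $\pi$. By Lemma 3.1, $d\pi$ has at least this rank at $D'+\epsilon X'$, for all $(D',X')$ near $(D,X)$ and all small $\epsilon\ne0$.

If the complex assertion fails, the set in question contains the zeros of a nonconstant homogeneous polynomial $\Delta$. By the preceding paragraph, $\Delta$ does not vanish identically on $\mathcal D\oplus\mathcal X$. On that space write

$$\Delta(D+\epsilon X)=\epsilon^j\big(\Delta_0(D,X)+O(\epsilon)\big),\qquad\Delta_0\ne0.$$

The polynomial $\Delta_0$ is homogeneous of the same positive degree as $\Delta$. Its zero set is a hypersurface, and so contains a pair $(D,X)$ to which Lemma 3.6 applies. Use Hurwitz's theorem on a line through this pair. It gives zeros $D_\epsilon+\epsilon X_\epsilon$ of $\Delta$ with $(D_\epsilon,X_\epsilon)\to(D,X)$, a contradiction.

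The real dimension of the real locus is at most the complex dimension, so the real assertion follows. ∎

## §4. MULTIPLE EIGENVALUES

From now on matrices are Hermitian, and constants may depend on $n$. To exclude distant solutions we start from a matrix that is determined by an extremal property. We then split its multiple eigenvalues.

### §4.1 An Extremal Matrix.

Let $e_1,\dots,e_{q^2-1}$ be traceless Hermitian matrices with $\operatorname{tr}e_ae_b=q\delta_{ab}$. A *string* of weight $j$ is a tensor product of such matrices on $j$ sites. For a unit vector $\psi$, let $\Lambda_j(\psi)$ be the sum of $(\psi^*P\psi)^2$ over all strings $P$ of weight $j$.

LEMMA 4.1. *If $j\le k$ and $n\ge q^{2k}$, then $\Lambda_j(\psi)\le\binom nj(q-1)^j$, with equality for product vectors.*

PROOF: Place the internal nodes of a complete $(q^2-1)$-ary tree of depth $j$ at distinct sites. A leaf $l$ defines a string $P_l$, which has $e_a$ at each ancestor where its path takes branch $a$. We claim that $\sum c_lP_l$ has operator norm at most $(q-1)^{j/2}|c|$ for real $c$.

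For $j=1$ this is the usual bound for a traceless matrix. In general the sum is $\sum e_a\otimes O_a$, where the $O_a$ act on disjoint sets of sites. Diagonalize them simultaneously and use induction.

The claim gives $\sum_l(\psi^*P_l\psi)^2\le(q-1)^j$. Average over the placements of the tree, and over the orderings of the $e_a$ at each site. Each $P_l$ becomes uniform among the $\binom nj(q^2-1)^j$ strings, and the bound follows. Equality for product vectors is a direct calculation. ∎

Let $R_\psi\in\mathcal V$ represent the functional $H\mapsto\psi^*H\psi$. Then $\|R_\psi\|^2=\sum_{j\le k}\Lambda_j(\psi)$. Taking for $\psi$ the configuration $0$, we get

$$H_0=\sum_{|E|\le k}\ \prod_{i\in E}\big(q\,1[s_i=0]-1\big)=f(N).$$

Here $N$ counts the *excited* sites, which are those with $s_i\ne0$, and $f$ is a polynomial of degree $k$. The eigenspaces of $N$ are called *sectors*.

The case where $q=2$ and $k$ is even will be called *exceptional*. In that case write the levels as $\pm1$ and add a site $0$. Identify $\Omega$ with $\{\pm1\}^I$ modulo a global sign, where $I=\{0,\dots,n\}$. Then $\mathcal C$ consists of the even functions of degree at most $k$ on $I$. Each permutation $\sigma$ of $I$ gives a map $D\mapsto D^\sigma$ of $\mathcal C$, which preserves eigenvalues and fixes $H_0$. In particular, $f(j)=f(n+1-j)$. In the other cases $I=\{1,\dots,n\}$, and the notation $D^\sigma$ in the statements below simply means $D$.

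As $n\to\infty$, the polynomial $f(nt)/\binom nk$ tends to $(q-1-qt)^k$. For large $n$, therefore, $f(0)>\dots>f(2k)$, and these numbers exceed all other values of $f$ on $\{0,\dots,n\}$, apart from their exceptional repetitions. The largest eigenvalue of $H_0$ is simple.

If $q=2$, define *cluster* $j$, for $j\le2k$, to be sector $j$, joined with sector $n+1-j$ in the exceptional case. If $q\ge3$, call every sector a cluster.

LEMMA 4.2. *There are a matrix $H_1=f_1(N)\in\mathcal C$, equal to $H_0$ if $q=2$, and a Lipschitz function $\Psi$ of the spectrum, defined near the spectrum of $H_1$, with these properties:*

(i) *Each cluster is an eigenspace of $H_1$.*

(ii) *On a convex neighborhood of $H_1$ in $S$, the function $\Psi$ is smooth and strongly convex, with its minimum at $H_1$.*

(iii) *Every $H\in\mathcal V$ whose spectrum is close to that of $H_1$ is equivalent to a member of this neighborhood.*

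PROOF: Let $\psi$ be a top eigenvector of $H$, and put

$$\Psi_0(H)=\tfrac12\|H\|^2-\lambda_{\max}(H)+\tfrac12\|H_0\|^2=\tfrac12\|H-R_\psi\|^2+\tfrac12\big(\|H_0\|^2-\|R_\psi\|^2\big).$$

Let $\rho_i$ be the one-site partial traces of $\psi\psi^*$, and $\varphi$ the product of their top eigenvectors. By Lemma 4.1,

$$\|H_0\|^2-\|R_\psi\|^2\ge n(q-1)-\Lambda_1(\psi)=q\sum_i(1-\operatorname{tr}\rho_i^2)\ge1-|\varphi^*\psi|^2\ge c\|R_\psi-R_\varphi\|^2.$$

Thus $\Psi_0(H)\ge c'\operatorname{dist}(H,GH_0)^2$, and $\Psi_0(H_0)=0$.

The fields show that the tangent space of $GH_0$ at $H_0$ meets $S$ only in zero. So $\Psi_0$ has a positive definite Hessian on $S$ at $H_0$. A matrix near $H_0$ can be brought into $S$ by a small rotation, followed by an element of the group $G_1$ of one-site rotations of the excited levels. This group fixes $H_0$. For $q=2$ we may now take $\Psi=\Psi_0$.

For $q\ge3$, choose $f_1$ of degree at most $k$, close to $f$, with distinct values on $\{0,\dots,n\}$. Let $t_j(H)$, $j\le k$, be the sum of the eigenvalues near $f(j)$. These functions are smooth near $H_0$. At $H_1$, the gradients of $\Psi_0$ and of the $t_j$ are invariant under $G_1$, the torus, and permutations. They are therefore polynomials in $N$ of degree at most $k$.

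The $k+1$ gradients of the $t_j$ are independent, and do not depend on $f_1$. Hence $\Psi=\Psi_0+\sum g_jt_j$ is stationary at $H_1$ for suitable $g_j$, which tend to zero as $f_1\to f$. Strong convexity and (iii) persist when $f_1$ is close enough to $f$. ∎

### §4.2 Splitting the Eigenvalues.

Let $\mathcal B\subset\mathcal V$ consist of the matrices that commute with $N$. For fixed $Y\in\mathcal C$ and for $B\in\mathcal B$, let $\omega(B)$ be the Euclidean distance between the ordered eigenvalues of $B$ and those of $Y$, taken cluster by cluster.

LEMMA 4.3. *There is $Y\in\mathcal C$ with the following properties.*

(i) *If $B\in\mathcal B\cap S$ and $\omega(B)$ is small, then, after permuting sites and excited levels, $\|B-Y^\sigma\|\le C\omega(B)$ for some $\sigma$.*

(ii) *A member of $\mathcal C$ is determined by its values at those configurations in clusters where $Y^\sigma$ has a value not repeated in the same cluster.*

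PROOF: For a $k$-subset $E\subset I$, let $n_E$ indicate that all its sites are excited. Put $Y_0=\sum J_En_E$, where $J$ is generic subject to

$$\sum_{E\supset F}J_E=0\qquad\text{whenever }|F|<k.\tag{4.1}$$

In the exceptional case (4.1) makes $Y_0$ homogeneous of degree $k$ in the signs, and hence even. Expanding products $\prod_{a\in E}(n_a-n_{a'})$, with new sites $a'$, shows that $J$ can be prescribed freely on any bounded family of sets. We may therefore assume that distinct families of at most $\binom{2k}k$ sets have distinct sums.

Suppose that $B\in\mathcal B$ vanishes on the clusters below $k$. Expand $B$ in products of matrix units other than $E_{00}$. Induction on the number of factors with excited input shows that only products with $k$ such factors occur. Since $B$ commutes with $N$, their outputs are excited too. Thus

$$B=\sum_{|E|=k}B_E,\tag{4.2}$$

where $B_E$ acts on the excited levels of $E$ and is zero unless all of $E$ is excited. For $q=2$ the matrix $B$ is diagonal. In the exceptional case we take (4.2) to be its expansion on $I$.

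If $Y$ vanishes on these clusters, an arbitrary $B\in\mathcal B$ is within $C\omega(B)$ of one that does. It is thus enough to estimate matrices of the form (4.2).

Suppose next that the $B_E$ are scalars, and that $B$ has the spectra of $Y_0$ on clusters $k$ and $k+1$. Then the $B_E$ are a permutation of the $J_E$. By the choice of $J$, this permutation takes the $k$-subsets of a $(k+1)$-set to those of another. It is therefore an automorphism of the Johnson graph. For $|I|>2k$, every such automorphism comes from a permutation of $I$ (Brouwer, Cohen and Neumaier (1989), Theorem 9.1.2).

Part I ($q=2$): Take $Y=Y_0$. By cluster $k$, the $B_E$ are within $C\omega$ of a permutation of the $J_E$. There are finitely many permutations, so for small $\omega$ the preceding paragraph gives (i).

No value is repeated within clusters $k,\dots,2k$. A function of degree at most $k$ that vanishes there vanishes whenever a given set of $k$ sites is excited. Take $k+1$ disjoint such sets, and the excited level as base level. Every monomial avoids one of the sets, so the function is zero. This proves (ii).

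Part II ($q\ge3$): First let $B$ have the spectra of $Y_0$ on all sectors. By (4.1), it vanishes on the sectors above $n-k$. Regard the $B_E$ as matrices on $(\mathbf C^{q-1})^{\otimes n}$. Inclusion and exclusion gives $\sum_{E\supset F}B_E=0$ for $|F|<k$.

Expand in strings, and consider the component with support exactly $R\ne\emptyset$. For $E\supset R$, the choice $F=E\setminus R$ shows that this component of $B_E$ is zero. So the $B_E$ are scalars, and $B$ is obtained from $Y_0$ by permuting sites.

Now take, for each $i$, edges $E_{i0},\dots,E_{i,k+2}$ of §3.2 with head $i$. The union of two of them contains no other edge. For $k\ge3$ this holds because edges share at most one site. For $k=2$ it holds because the graph has no triangles. Put

$$Y=Y_0+\sum_i\zeta_i\Big(\sum_{j\ge1}n_{E_{ij}}-n_{E_{i0}}\Big),$$

where $\zeta_i$ is a small generic diagonal matrix on the excited levels of site $i$.

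If $\zeta$ and $\omega(B)$ are small, compactness shows that $B$ is near $Y_0$ after a permutation. The matrix (4.2) has a block for each set $U$ of excited sites. For $k\le|U|\le2k$, the spectra of different blocks are separated, and so can be compared individually with those of $Y$.

The blocks $U=E$ give $B_E=J_E+O(\omega)$ unless $E$ is one of the chosen edges. On $U=E_{i0}\cup E_{ij}$ the matrix $Y$ is scalar, so

$$B_{E_{ij}}-J_{E_{ij}}=-(B_{E_{i0}}-J_{E_{i0}})+O(\omega).$$

The two edges share only $i$. Both sides are thus within $O(\omega)$ of a matrix on site $i$ that does not depend on $j$. Its eigenvalues are those of $\zeta_i$, up to $O(\omega)$. Hence $B$ is within $O(\omega)$ of $G_1Y$.

The fields of $Y$ have distinct eigenvalues on the excited levels. For $B\in S$, the rotation is therefore within $O(\omega)$ of a permutation with phases. This proves (i).

If at most $k$ sites are unexcited, every excited site $i$ contributes $\zeta_i(s_i)$ to $Y(s)$ with a positive coefficient. For generic $\zeta$ these values are distinct. Such configurations include all those within distance $k$ of $(1,\dots,1)$, which proves (ii). ∎

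We shall use the following bound of Mathias (1998). Suppose that the two diagonal blocks of a Hermitian matrix have spectra at distance $\eta$. Then deleting the off-diagonal blocks, of operator norm $\epsilon$, changes each ordered eigenvalue by at most $\epsilon^2/\eta$.

THEOREM 4.1. *There are a nonempty open set $\mathcal U\subset\mathcal C$ and constants $C,\rho_0>0$ with this property. If $D\in\mathcal U$, and the ordered eigenvalues of $H\in\mathcal V$ are within $\rho\le\rho_0$ of those of $D$, then $H$ is equivalent to a matrix $D'+X\in S$, with $D'\in\mathcal C$ and $X\in\mathcal O$, such that for some $\sigma$*

$$\|D'-D^\sigma\|+\|X\|^2\le C\rho.$$

PROOF: Let $\mathcal U$ be the ball of radius $\delta^2$ about $H_1+\delta Y$, and let $\rho_0=\delta^2$. The constants below do not depend on the small number $\delta$.

By Lemma 4.2 we may assume that $H\in S$ and $H=H_1+O(\delta)$. Write $H=H_1+B+X_2$, where $B\in\mathcal B$ and $X_2$ changes $N$. The block of $X_2$ on each cluster is zero. So the eigenvalues of $H$ belonging to a cluster are those of $H_1+B$, up to $O(\|X_2\|^2)$. Consequently $\omega(B/\delta)=O(\delta)$, and by Lemma 4.3 we may assume that $B=\delta Y^\sigma+O(\delta^2)$.

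Write $H_1+B=D'+X_1$, with $X_1$ off-diagonal. The values in Lemma 4.3(ii) give eigenvalues with gaps of order $\delta$. Hence

$$\|D'-D^\sigma\|\le Ce,\qquad e=\|X_2\|^2+\|X_1\|^2/\delta+\rho.\tag{4.3}$$

By invariance under the torus, the gradient of $\Psi$ at a diagonal matrix is diagonal. Between $D'$ and $D^\sigma$ its norm is $O(\delta)$. Strong convexity gives

$$c\big(\|X_1\|^2+\|X_2\|^2\big)\le\Psi(H)-\Psi(D')\le C\rho+C\delta e.$$

For small $\delta$ it follows that

$$\|X_2\|^2\le C(\|X_1\|^2+\rho),\qquad e\le C(\|X_1\|^2+\rho)/\delta.\tag{4.4}$$

Near $Y^\sigma$, the function $\omega^2$ is a sum of symmetric polynomials in separated groups of eigenvalues, and so is smooth. By Lemma 4.3(i) it is strongly convex there on $\mathcal B\cap S$. It too is invariant under the torus. Therefore

$$c\|X_1\|^2\le\delta^2\omega(B/\delta)^2-\delta^2\omega\big((D'-H_1)/\delta\big)^2.$$

The two distances $\delta\omega$ on the right are $O(\delta^2)$. By (4.3) they differ by $O(e)$. Thus

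$$\|X_1\|^2\le C\delta^2e\le C\delta(\|X_1\|^2+\rho).$$

Fix $\delta$ small enough, and substitute in (4.4) and (4.3). ∎

COROLLARY 4.1. *Let $D\in\mathcal U$ have simple eigenvalues and simple fields. If $X\in\mathcal O\cap S$ and $Q_D(X)\in\mathcal C$, then $X=0$.*

PROOF: The spectrum of $D-\epsilon^2Q_D(X)+\epsilon X$ is within $O(\epsilon^3)$ of that of $D$. This matrix is therefore equivalent to a member of $S$ with off-diagonal part $O(\epsilon^{3/2})$. Since the fields are simple, the equivalence only permutes configurations, changes phases, and possibly transposes. It preserves the norm of the off-diagonal part, so $X=0$. ∎

## §5. DISTINCT EIGENVALUES

We now add a small member of $\mathcal X$ to a generic $D\in\mathcal U$. Here $\Sigma=\Omega$. There are good matrices with simple spectrum, and the Hermitian pairs in $\mathcal U\times\mathcal X$ are Zariski dense in the complexification of $\mathcal C\times\mathcal X$. We may therefore choose such a pair $(D,X)$ with the following properties:

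- $D$ is separating, has simple eigenvalues and simple fields, and satisfies the hypotheses of Lemma 3.4.
- $X$ satisfies (X1) and (X2), and its entries of size $k$ are nonzero.
- The solutions of (3.4) are exactly the gauge directions.

We also require $D$ to satisfy the next lemma. For $q=2$, a *long move* changes all but fewer than $k$ sites.

LEMMA 5.1. *For generic $D\in\mathcal C$ the following holds. Let $\Omega_0$ be obtained by fixing the levels of at most $4k+12$ sites, and let $\alpha\ne\beta$ be moves that apply throughout $\Omega_0$.*

(a) *On $\Omega_0$, the function $1/(L_\alpha L_\beta)$ is not a sum of terms with other denominators.*

(b) *On $\Omega_0$, the function $1/L_\alpha$ is not a sum of a member of $\mathcal P_{3k}$ and functions $p_F(s)/(D(s)-D(s^F))$. Here $q=2$, $p_F\in\mathcal P_{3k}$, $s^F$ is $s$ changed on $F$, and $F\ne F_\alpha$ runs over the supports of moves and long moves.*

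PROOF: In either case the permitted sums are spanned by polynomially many functions of $s$, each rational in $D$. Suppose that (a) fails generically. Cramer's rule then gives a linear relation whose coefficients are polynomials in $D$ of degree $n^{O(1)}$, and in which the coefficient $c_0$ of $1/(L_\alpha L_\beta)$ is nonzero.

For fixed $s$, any three of the linear forms $D\mapsto L_\mu(s)$ are independent, since a function of degree two can take arbitrary values at four configurations. Hence $c_0$ vanishes on $L_\alpha(s)=L_\beta(s)=0$ for every $s\in\Omega_0$.

Choose two one-site indicators whose coefficients $h,h'$ in $D$ can be solved for in these two equations. For given values of the other coefficients, we obtain a set of points $(h,h')$ indexed by $\Omega_0$.

Take the other coefficients to be zero, with the following exceptions. Couple the first indicator to $1[s_j=1]$ with coefficient $2^j$, for half of the free sites $j$. Couple the second in the same way to the other half. The set now contains a grid with exponentially many points on each side, and so lies on no curve of degree at most $\deg c_0$. This is an open condition, so it holds for generic values of the other coefficients. Thus $c_0=0$, a contradiction.

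The proof of (b) is the same, with one equation and one coefficient. ∎

LEMMA 5.2. *If $X'\in\mathcal O\cap S$ and $\Phi_0(D,X')=\Phi_0(D,X)$, then $X'$ or its transpose lies in the torus orbit of $X$.*

PROOF: Since $D$ is separating,

$$|x'_\alpha|^2-|x_\alpha|^2=L_\alpha r_\alpha,\qquad\deg r_\alpha\le k+1-2|F_\alpha|.$$

Let $X''$ be the part of $X'$ belonging to small moves. Then $X''\in S$ and $Q_D(X'')=\sum_{\alpha\ \mathrm{small}}1_\alpha r_\alpha\in\mathcal C$. By Corollary 4.1, $X''=0$.

For size $k$ we have $|x'_\alpha|=|x_\alpha|$. For size $k-1$, Lemma 3.4(b) shows that $x'_\alpha$ is a unimodular multiple of $x_\alpha$ or of $\overline{x_\alpha}$. When $k=2$ no multiple of $L_\alpha$ is added, because $x_\alpha$ and $x'_\alpha$ have mean zero and $L_\alpha$ does not.

The numerators of $T_D(X')-T_D(X)$ thus depend only on $K$ and on the support of the triangle. By Lemma 5.1(a) they vanish. By (X2), the sides of size $k-1$ in a marked triangle are either all conjugated or all unconjugated.

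Two moves of size $k-1$ are sides of a marked triangle if one comes from the other by replacing $\lfloor k/2\rfloor$ of its changes by changes at new sites. Two such replacements lead from any move to any disjoint one. The choice of conjugation is therefore the same for all moves.

After transposing if necessary, $x'_\alpha=e^{i\theta(\alpha)}x_\alpha$ for all large moves. Using (X2) again, $\theta$ sums to zero round every marked triangle. Lemma 3.5 completes the proof. ∎

THEOREM 5.1. *There is a nonempty open subset of $\mathcal V$ in which every matrix is determined.*

PROOF: We claim that $\tilde D+\epsilon\tilde X$ is determined for all $(\tilde D,\tilde X)\in\mathcal C\times(\mathcal O\cap S)$ near $(D,X)$, and all small $\epsilon>0$. For fixed $\epsilon$ these matrices form an open subset of $S$ with simple fields. Its orbit is open in $\mathcal V$, so the claim suffices.

If the claim is false, there are matrices $H_\nu=D_\nu+\epsilon_\nu X_\nu$, with $(D_\nu,X_\nu,\epsilon_\nu)\to(D,X,0)$, and inequivalent matrices $H_\nu'$ with the same eigenvalues. Apply Theorem 4.1 to $D_\nu$, with $\rho=O(\epsilon_\nu^2)$. After passing to a subsequence we may assume that

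$$H'_\nu=D'_\nu+\epsilon_\nu X'_\nu\in S,\qquad D'_\nu\to D^\sigma,\qquad X'_\nu\to X'.$$

Suppose that we are in the exceptional case and that $\sigma$ moves the added site. Relabel the configurations of $H'_\nu$ so that its diagonal tends to $D$. Some site $a\ne0$ now plays the part of the added site. The entries of $X'$ become entries for moves that avoid $a$ and for long moves.

Comparing (3.1) for the two matrices, we find that $Q_D(X)$ is congruent modulo $\mathcal C$ to a sum of second order terms for these moves. But $Q_D(X)$ contains $|x_\alpha|^2/L_\alpha$, with a nonzero constant numerator, for a move $\alpha$ of size $k$ that changes $a$. This contradicts Lemma 5.1(b).

After permuting sites we may thus assume, in all cases, that $D'_\nu\to D$. The eigenvalues of $H_\nu$ and $H'_\nu$ then agree configuration by configuration, and so

$$\Phi_{\epsilon_\nu}(D_\nu,X_\nu)=\Phi_{\epsilon_\nu}(D'_\nu,X'_\nu).\tag{5.1}$$

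Pass to the limit and use Lemma 5.2. After a further equivalence, $X'=X$.

Since $D$ has simple fields, the only gauge directions in $S$ are those tangent to the torus orbit. Hence $\Phi_0$ is an immersion at $(D,X)$ on a transversal to this orbit in $S$. It follows that $\Phi_\epsilon$ is injective on a fixed neighborhood of $(D,X)$ in the transversal, for all small $\epsilon$. Small elements of the torus bring both pairs in (5.1) into this neighborhood, where they must coincide. So $H_\nu$ and $H'_\nu$ are equivalent, a contradiction. ∎

Theorems 3.1 and 5.1 supply the hypotheses of Theorem 2.1. This proves Theorem 1.1.
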